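\documentclass[12pt,letterpaper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{eucal}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rate}{\mathscr{R}}
\newcommand{\treq}{\triangleq}
\newcommand{\rank}{\operatorname{rank}}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Undecidability of the High-Resolution Data Rate\\ in Multichannel LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns Gaussian LTI plants whose sensors reach the controller through separate noiseless digital channels. With one scalar sensor and one control input, the least average data rate $\Rate(D)$ that keeps the error variance below $D$ is known to within $1.254$ bits. We show that with sufficiently many sensors even the leading term of $\Rate(D)$ as $D\to0$ is undecidable. From any integer polynomial $F$ we build a first-order plant with one control input, a fixed number $2N$ of scalar sensors with correlated noises, and one integer parameter $\lambda$. Its minimal sum rate is asymptotic to the cut-set bound $\frac N2\log\frac1D$ if and only if $F(\zeta)=\lambda$ has no solution in nonnegative integers. Hence, for a suitable $F$, no algorithm decides from $\lambda$ whether that bound is asymptotically tight. Moreover, no formula built from arithmetic, exponentials, logarithms and optimization over a fixed finite number of real variables approximates $\Rate(D)$ on this family within a constant gap, or even within $o(\log\frac1D)$. The same conclusions hold for distributed compression of one linear function of memoryless Gaussian sources, with arbitrary block length.
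\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how many bits a feedback loop needs in order to reach a given quadratic performance, when each sensor has its own encoder and its own digital channel. For a single encoder the question has a good approximate answer. Our subject is whether an answer of that kind can exist for several.

The corresponding stabilization question is well understood. A noisy linear time-invariant (LTI) plant can be stabilized in mean square at any average rate above the sum of the logarithms of the magnitudes of its unstable poles, and at no lower rate \cite{naieva}. Conditions of a similar form are available for classes of plants with several sensors \cite{matsav}.

Performance is harder to characterize. It was related to sequential rate-distortion theory in \cite{tasami}. Silva, Derpich, {\O}stergaard and Encina \cite{sdoe} then treated Gaussian plants with one control input and one sensor output. They proved that the minimal average data rate $\Rate(D)$ lies between $\frac12\log(1+\gamma'(D))$ and the same quantity plus $1.254$ bits, where $\gamma'(D)$ is the value of a signal-to-noise ratio (SNR) minimization problem. Later work has covered vector plants with a single encoder, for which the lower bound is a log-determinant program \cite{tem} and the gap is bounded in terms of the dimension \cite{tjoss,koshas}. Nonlinear plants are considered in \cite{ack}.

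Multichannel architectures were left as an open direction in \cite{sdoe}, and much less is known about them. A causal version of the CEO problem is studied in \cite{ceo}. Li, Tanaka and Kim \cite{ltk} derive directed-information lower bounds for linear quadratic Gaussian (LQG) control with several encoders. As we do, they allow the sensor noises to be correlated and their covariance to be singular. They point out that their bounds need not be tight.

The static version of the problem has a longer history. Gaussian distributed compression has been solved for certain distortion criteria and correlation structures \cite{wtv,tvw}. When the decoder wants a general linear function, lattice versions of the K\"orner--Marton code \cite{kormar} can outperform unstructured codes \cite{kripra}. For the difference of two positively correlated sources, they are within one bit of optimal \cite{wagner}. In view of \cite{sdoe} and \cite{wagner}, one might expect a constant-gap characterization for any number of encoders, with a gap depending on that number.

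We show that no such characterization exists, in a sense made precise below. To each system of linear equations in $N$ noncommuting idempotents we attach a first-order plant with one control input and $2N$ scalar sensors. Its minimal sum rate always satisfies $\Rate(D)\ge\frac N2\log\frac1D$. Our first contribution is a converse for arbitrary causal schemes: if the equations are contradictory, then the factor $N$ can be replaced by a strictly larger one. Our second contribution is a zero-delay coding scheme: if the equations can be solved by matrices up to errors of arbitrarily small relative rank, then the factor $N$ is attained. Our third contribution expresses Diophantine equations in these terms. For each integer polynomial $F$, the result is a family of plants of fixed size, indexed by an integer $\lambda$, such that
\begin{align}\label{eq:intro}
\lim_{D\to0}\frac{\Rate_\lambda(D)}{\frac12\log\frac1D}=N
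\quad\Longleftrightarrow\quad
F(\zeta)\neq\lambda\ \text{ for all }\zeta\in\N_0^r .
\end{align}
The negative solution of Hilbert's tenth problem then makes the left-hand side undecidable. It also follows that no finite-dimensional SNR, semidefinite or log-determinant program describes $\Rate_\lambda(D)$ within a gap that stays bounded as $D\to0$.

The closest earlier results are the undecidability theorems for network coding and entropy regions of Li \cite{li}, K\"uhne and Yashfe \cite{kuhyas}, and Yashfe \cite{yashfe}. The last of these extracts a group from approximate entropy equalities, which is also the spirit of our converse. Recent work treats unconditional information inequalities and index coding \cite{bag}, and the capacity of Gaussian networks \cite{gaussnet}. In our setting there is no freedom in the network or in the demands. There is one hop, the links are noiseless, a single decoder produces a single real number, and all disturbances are Gaussian. Only one gain parameter varies between instances. That a high-resolution limit can depend on the arithmetic of the gains was shown for interference channels in \cite{etkord}. The tools that we borrow are credited where they are used.

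Section \ref{sec:setup} states the problem. Sections \ref{sec:lower} and \ref{sec:upper} derive the lower and upper bounds, and Section \ref{sec:undec} combines them to prove \eqref{eq:intro} and its consequences. Section \ref{sec:example} works out an example with six sensors, and Section \ref{sec:conc} concludes.

\emph{Notation:} Logarithms are natural, and $\N_0\treq\{0,1,\dots\}$. For a process $x$ we write $x^k$ for $x(0),\dots,x(k)$. Discrete entropy, differential entropy and mutual information are denoted by $H$, $h$ and $I(\cdot\,;\cdot)$. The floor of a vector is taken entrywise, and $\delta_{ij}$ is the Kronecker delta. An \emph{algebra} is an associative algebra over $\Q$ with a unit; the zero algebra is allowed. An element $\pi$ is \emph{idempotent} if $\pi^2=\pi$. The Appendix collects the entropy inequalities that we need.

\section{Problem Setup}\label{sec:setup}

Let $C=(c_{\ell j})\in\Z^{p\times N}$ have columns $c_1,\dots,c_N$, let $b\in\Z^p$, and let $a\in\R$. We consider the plant with scalar state $x$, scalar control input $u$, error signal $e=x$ and disturbance $d=(\omega,\xi)\in\R^N\times\R^p$ given by
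\begin{subequations}\label{eq:plant}
\begin{align}
x(k+1)&=a\,x(k)+\sum_{j=1}^N\omega_j(k)+b^T\xi(k)+u(k),\\
y_j(k)&=\delta_{1j}\,a\,x(k)+\omega_j(k)+c_j^T\xi(k),\\
y_{N+j}(k)&=\delta_{1j}\,a\,x(k)+\omega_j(k),\qquad\qquad j=1,\dots,N.
\end{align}
\end{subequations}
Sensors $j$ and $N+j$ form the $j$th \emph{pair}. The pole $a$ is arbitrary, so the plant may be stable or unstable.

\begin{assumption}\label{as:plant}
No column of $C$ is zero, and $b$ lies in the range of $C$ over $\Q$. The vectors $d(k)$ are i.i.d.\ standard Gaussian. The initial state $x_o$ is Gaussian and independent of $d$.
\end{assumption}

Let $s(k)$ be $d(k)$ with $a\,x(k)$ added to its first entry. Then \eqref{eq:plant} reads
\begin{align}\label{eq:short}
x(k+1)=v_0^Ts(k)+u(k),\qquad y_i(k)=v_i^Ts(k),\quad i=1,\dots,2N,
\end{align}
where the integer vectors $v_i$ are defined by
\[
v_0^Td=\sum_j\omega_j+b^T\xi,\qquad v_j^Td=\omega_j+c_j^T\xi,\qquad v_{N+j}^Td=\omega_j .
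\]
By Assumption \ref{as:plant}, $v_0$ is a linear combination of $v_1,\dots,v_{2N}$. Without rate constraints, the error can therefore be made zero.

Sensor $i$ is connected to the controller by an error-free channel without delay. Its alphabet is a countable prefix-free set of binary words.

\begin{assumption}\label{as:code}
The word sent on channel $i$ and the control input are
\[
y_{c,i}(k)=\mathscr{E}_{i,k}(y_i^k,S^k),\qquad u(k)=\mathscr{D}_k(y_{c,1}^k,\dots,y_{c,2N}^k,S^k),
\]
where $\mathscr{E}_{i,k}$ and $\mathscr{D}_k$ are arbitrary measurable maps, and the side information $S$ is independent of $(x_o,d)$.
\end{assumption}

Let $R_i(k)$ be the expected length of $y_{c,i}(k)$, in nats. Following \cite{sdoe}, we require the loop to be asymptotically wide-sense stationary (AWSS), i.e., the means and covariance functions of $(x,y,u,d)$ must converge to limits that do not depend on the initial state. Let $\sigma_e^2$ be the limiting variance of $e$. We study
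\begin{align}\label{eq:RD}
\Rate(D)\treq\inf_{\sigma_e^2\le D}\ \limsup_{k\to\infty}\frac1k\sum_{t=0}^{k-1}\sum_{i=1}^{2N}R_i(t),\qquad D\in(0,1),
\end{align}
where the infimum is over all schemes that satisfy Assumption \ref{as:code} and make the loop AWSS.

Our bounds are stated in terms of the following equations in noncommuting unknowns $\pi_1,\dots,\pi_N$:
\begin{align}\label{eq:system}
\pi_j^2=\pi_j\quad(1\le j\le N),\qquad\sum_{j=1}^Nc_{\ell j}\pi_j=b_\ell\cdot1\quad(1\le\ell\le p).
\end{align}

\begin{definition}\label{def:system}
The pair $(C,b)$ is \emph{contradictory} if \eqref{eq:system} has no solution in any nonzero algebra. It is \emph{almost solvable} if for every $\eta>0$ there are $m\ge1$ and idempotent matrices $\Pi_1,\dots,\Pi_N\in\Q^{m\times m}$ such that $\rank\big(\sum_jc_{\ell j}\Pi_j-b_\ell I\big)\le\eta m$ for all $\ell$.
\end{definition}

To see why \eqref{eq:system} is relevant, note that only the $j$th pair observes the current value of $\omega_j$. That pair must therefore deliver one real number's worth of information. A solution with $\pi_j\in\{0,1\}$ selects one sensor from each pair in such a way that the selected outputs add up to $v_0^Ts$. A matrix solution will let the two sensors of a pair share this task.

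\section{An Information-Theoretic Lower Bound on $\Rate(D)$}\label{sec:lower}

This section shows that the cut-set bound has the wrong slope whenever $(C,b)$ is contradictory. We first treat a static problem with arbitrary block length, and return to the feedback loop at the end.

\begin{definition}\label{def:block}
Let $d$ consist of $N+p$ independent standard Gaussian vectors in $\R^n$, so that $v_i^Td\in\R^n$. Let $\Omega$ be a random element independent of $d$. An \emph{$(n,D)$ code} consists of discrete messages $M_i$, $1\le i\le2N$, each a function of $(v_i^Td,\Omega)$, and an estimate $\hat t$, which is a function of $\Omega$ and $M\treq(M_1,\dots,M_{2N})$, such that $\mathbb{E}\|v_0^Td-\hat t\|^2\le nD$. Its \emph{rate} is $\frac1n\sum_iH(M_i|\Omega)$.
\end{definition}

Throughout this section Assumption \ref{as:plant} is in force. The constants implied by $O(\cdot)$ may depend on $(C,b)$, but never on $n$, $D$ or the code.

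Fix an $(n,D)$ code of finite rate, and a prime $Q$ with $D^{-1/2}\le Q\le2D^{-1/2}$. We take $D$ so small that $Q>\max|c_{\ell j}|$. Put
\[
G\treq(\Z/Q\Z)^n,\qquad\Lambda\treq\log|G|=n\log Q .
\]
Write $Qd=\bar Z+\Phi$ with $\bar Z=\lfloor Qd\rfloor$, and let $Z=(Z_1,\dots,Z_N,\Xi)\in G^N\times G^p$ be $\bar Z$ modulo $Q$. Define
\[
Y_i\treq v_i^TZ\in G\quad(0\le i\le2N),\qquad\Omega'\treq(\Omega,\Phi).
\]
We measure the excess of the code over the cut-set bound by
\begin{align}\label{eq:eps}
\epsilon\treq n+\max\Big\{0,\ \sum_iH(M_i|\Omega')-N\Lambda\Big\}.
\end{align}

\begin{lemma}\label{lem:disc}
With the above notation, and for $1\le i\le 2N$,
\[
H(Z|\Omega')\ge(N+p)\Lambda-O(n),\qquad H(M_i|Y_i,\Omega')=O(n),\qquad H(Y_0|M,\Omega')=O(n).
\]
\end{lemma}

\begin{pf}
We use Property 1 of the Appendix three times. First, $\Phi$ takes values in a unit cube, so $H(\bar Z|\Phi)=h(Qd)-h(\Phi)\ge h(Qd)\ge(N+p)\Lambda$. Since $Z$ and $\lfloor d\rfloor$ determine $\bar Z$, and $H(\lfloor d\rfloor)=O(n)$, the first claim follows.

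Second, $v_i^Td$ is determined by $Y_i$, $\Phi$ and $\lfloor v_i^T\bar Z/Q\rfloor$, and the last vector has mean-square norm $O(n)$.

Third, $Y_0$ is determined by $\hat t$ and the integer vector $v_0^T\bar Z-\lfloor Q\hat t\rfloor$. This vector has mean-square norm $O(n)$ because $Q^2D\le4$.
\end{pf}

For a linear code, the values of $Y_i$ compatible with the received messages form a coset of a subgroup. The next lemma shows that every code with small $\epsilon$ has an approximate form of this property.

\begin{lemma}\label{lem:fiber}
There is a probability distribution $\mathcal P$ on $G^{N+p}$ with the following properties. If $Z$ and $\tilde Z$ are independent with law $\mathcal P$, and $Y_i=v_i^TZ$, $\tilde Y_i=v_i^T\tilde Z$, then $Y_0$ is constant and, for $1\le i\le2N$ and $1\le j\le N$,
\begin{gather}
H(\Xi)\ge p\Lambda-O(\epsilon),\qquad H(Y_j-Y_{N+j})\ge\Lambda-O(\epsilon),\label{eq:full}\\
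H(Y_j)+H(Y_{N+j})\le\Lambda+O(\epsilon),\qquad H(Y_i+\tilde Y_i)\le H(Y_i)+O(\epsilon).\label{eq:doubling}
\end{gather}
\end{lemma}

\begin{pf}
We will take for $\mathcal P$ the law of the original $Z$ given a suitable value of $(\Omega',M,Y_0)$. Until that value is chosen, all entropies and informations are conditioned on $\Omega'$, which we omit from the notation.

Let $Z_{-j}$ consist of $\Xi$ and all $Z_{j'}$ with $j'\ne j$. If sensor $i$ is outside the $j$th pair, then $Y_i$ is a function of $Z_{-j}$. If it belongs to that pair, then $(Y_i,Z_{-j})$ determines $Z$, and Lemma \ref{lem:disc} gives
\begin{align}\label{eq:indep}
I(Y_i;Z_{-j})\le(N+p)\Lambda-H(Z)=O(n).
\end{align}

\emph{The messages say little about $\Xi$.} Let $W_j\treq(M_j,M_{N+j})$. Since $Y_0$ and $Z_{-j}$ determine $Z_j$,
\[
H(Z_j|W_j,Z_{-j})\le H(Y_0|M)+\sum_iH(M_i|Y_i)=O(n).
\]
By \eqref{eq:indep} with $i=N+j$ we also have
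\[
I(Z_j;Z_{-j}|W_j,\Xi)\le I(Z_j;Z_{-j}|\Xi)+H(W_j|Z_j,\Xi)=O(n).
\]
Adding these gives $H(Z_j|W_j,\Xi)=O(n)$, and so $H(Z|M,\Xi)=O(n)$. Therefore
\begin{align}\label{eq:Xi}
H(\Xi|M,Y_0)\ge H(Z)-H(M)-H(Z|M,\Xi)-H(Y_0|M)\ge p\Lambda-O(\epsilon).
\end{align}

\emph{Each sensor is constrained by the rate of its partner.} Let $\{i,i'\}$ be the $j$th pair. Let $\Psi'$ be the list of messages from outside that pair, and put $\Psi\treq(M_i,\Psi')$. Since $Y_0-Y_i$ is a function of $Z_{-j}$, the chain rule and \eqref{eq:indep} give
\[
I(Y_i;Y_0-Y_i|\Psi)\le I(Y_i,M_i;Z_{-j},\Psi')\le I(Y_i;Z_{-j})+\sum_{t}H(M_t|Y_t)=O(n).
\]
Let $\tilde Z$ be a conditionally independent copy of $Z$ given $(\Omega',M,Y_0)$. Apply Lemma \ref{lem:bsg} of the Appendix, conditionally on $\Psi$, with $A=Y_i$, $B=Y_0-Y_i$ and $\Theta=(M_{i'},Y_0)$. We obtain
\[
H(Y_i+\tilde Y_i|M,Y_0)\le H(M_{i'},Y_0|\Psi)+O(n)\le H(M_{i'})+O(n).
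\]
Summing over $i$,
\begin{align}\label{eq:sumdoubling}
\sum_{i=1}^{2N}H(Y_i+\tilde Y_i|M,Y_0)\le N\Lambda+O(\epsilon).
\end{align}

\emph{Choice of $\mathcal P$.} For a value $\theta$ of $(\Omega',M,Y_0)$, let $H_\theta$ denote entropy under the corresponding conditional law. Put
\[
\phi_0(\theta)\treq p\Lambda-H_\theta(\Xi),\qquad
\phi_j(\theta)\treq H_\theta(Y_j+\tilde Y_j)+H_\theta(Y_{N+j}+\tilde Y_{N+j})-\Lambda+\phi_0(\theta).
\]
We have $Y_j-Y_{N+j}=c_j^T\Xi$, and $c_j$ is nonzero modulo $Q$. Hence
\begin{align}\label{eq:chain}
\Lambda-\phi_0\le H_\theta(Y_j-Y_{N+j})\le H_\theta(Y_j)+H_\theta(Y_{N+j})
\le H_\theta(Y_j+\tilde Y_j)+H_\theta(Y_{N+j}+\tilde Y_{N+j}).
\end{align}
Thus $\phi_0,\dots,\phi_N$ are nonnegative. By \eqref{eq:Xi} and \eqref{eq:sumdoubling} their sum has mean $O(\epsilon)$, so there is a $\theta$ for which all of them are $O(\epsilon)$. For that $\theta$, every term in \eqref{eq:chain} is within $O(\epsilon)$ of $\Lambda$. Together with $H_\theta(Y_i+\tilde Y_i)\ge H_\theta(Y_i)$, this proves \eqref{eq:full} and \eqref{eq:doubling}.
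\end{pf}

Informally, Lemma \ref{lem:fiber} says that each pair of sensors splits $G$ into two complementary approximate subgroups. A splitting defines a projection. We now make these projections act on random variables and show that they satisfy \eqref{eq:system}.

\begin{lemma}\label{lem:ring}
If $(C,b)$ is contradictory, then there are constants $K$ and $D_0>0$, depending only on $(C,b)$, such that $\Lambda\le K\epsilon$ for every $(n,D)$ code with $D<D_0$.
\end{lemma}

\begin{pf}
Let $\mathcal F$ be the ring of polynomials with integer coefficients in the noncommuting letters $\pi_1,\dots,\pi_N$. Let $\mathcal I$ be the two-sided ideal generated by the elements $\pi_j-\pi_j^2$ and $\sum_jc_{\ell j}\pi_j-b_\ell$. By hypothesis $\Q\otimes(\mathcal F/\mathcal I)=0$. Clearing denominators shows that $\mathcal I$ contains a positive integer $\nu$. Choose $D_0$ so that $Q>\nu$ and $Q>\max|c_{\ell j}|$.

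\emph{Construction.} We define a $G$-valued random variable $U_w$ for each word $w$ in the letters $\pi_j$, together with a sequence $V_1,V_2,\dots$ of \emph{revealed} variables. For the empty word we take a uniformly distributed variable $U$. We then go through the words in order of length, and do the following for each word $w$.
\begin{enumerate}
\item For each $j$, draw $Z$ from $\mathcal P$, independently of $U$ and of all earlier draws. Reveal $U_w-(Y_j-Y_{N+j})$, and set $U_{\pi_jw}\treq-Y_{N+j}$.
\item For each $\ell$, draw another independent $Z$ from $\mathcal P$. Reveal the vector obtained from $\Xi$ by subtracting $U_w$ from its $\ell$th component.
\end{enumerate}
Extend $w\mapsto U_w$ to a $\Z$-linear map $f\mapsto U_f$ on $\mathcal F$, and write $V^t$ for $(V_1,\dots,V_t)$.

By \eqref{eq:full}, the entropy of $V_t$ given $U$ and all earlier draws is within $O(\epsilon)$ of the logarithm of its alphabet size. Hence $I(U;V_t|V^{t-1})=O(\epsilon)$, and
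\begin{align}\label{eq:leak}
H(U|V^t)\ge\Lambda-t\,O(\epsilon).
\end{align}

\emph{Null and small variables.} Let $X$ be an integer linear combination of $U$ and of the components of finitely many draws. Call $X$ \emph{null} if $H(X|V^t)=O(\epsilon)$ for some $t$. Call it \emph{$i$-small} if, for some $t$,
\[
H(X+Y_i^\circ|V^t)-H(Y_i^\circ)=O(\epsilon),
\]
where $Y_i^\circ$ has the law of $Y_i$ under $\mathcal P$ and is independent of everything else. In both definitions, $t$ and the implied constant may depend on the coefficients of the combination, but not on $n$, $D$ or the code. Both properties persist when $t$ is increased.

The null variables form a group, and they are $i$-small for every $i$. By \eqref{eq:doubling}, the variable $Y_i$ of any draw is $i$-small. Applying Lemma \ref{lem:ruzsa} of the Appendix conditionally on $V^t$, and using \eqref{eq:full} and \eqref{eq:doubling}, we find that
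\begin{itemize}
\item the $i$-small variables form a group, and
\item a variable that is both $j$-small and $(N+j)$-small is null.
\end{itemize}
In step 1, $U_{\pi_jw}=-Y_{N+j}$, while $U_w-U_{\pi_jw}$ is $Y_j$ plus a revealed variable. By linearity, for every $f\in\mathcal F$,
\begin{align}\label{eq:split}
U_{\pi_jf}\ \text{ is $(N+j)$-small},\qquad U_{(1-\pi_j)f}\ \text{ is $j$-small}.
\end{align}

\emph{The relations hold.} Let $\mathcal J$ be the additive group of those $f\in\mathcal F$ for which $U_f$ is null. We claim that $\mathcal I\subseteq\mathcal J$.

First, let $f\in\mathcal J$. Then $U_{\pi_jf}=U_f-U_{(1-\pi_j)f}$ is $j$-small as well as $(N+j)$-small, and hence null. So $\mathcal J$ is a left ideal.

Second, for each word $w$ we have $(\pi_j-\pi_j^2)w=\pi_j(1-\pi_j)w=(1-\pi_j)\pi_jw$. By \eqref{eq:split}, this element lies in $\mathcal J$.

Third, fix $w$ and $\ell$, and consider the corresponding draw in step 2. The variable $Z_j=Y_{N+j}$ is $(N+j)$-small. The variable $Z_j+c_{\ell j}U_w$ differs from $Y_j$ by a function of a revealed variable, so it is $j$-small. By \eqref{eq:split}, the variable
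\[
Z_j+c_{\ell j}U_{\pi_jw}=(Z_j+c_{\ell j}U_w)-c_{\ell j}U_{(1-\pi_j)w}
\]
is then small in both senses, and hence null. Also, $\sum_jZ_j+b_\ell U_w$ is null, because it differs from the constant $Y_0$ by a function of a revealed variable. Subtracting, we get $(\sum_jc_{\ell j}\pi_j-b_\ell)w\in\mathcal J$.

A left ideal that contains every generator of $\mathcal I$ multiplied on the right by every word contains $\mathcal I$. This proves the claim, and in particular $\nu U$ is null. Since $\nu$ is invertible modulo $Q$, we get $H(U|V^t)=O(\epsilon)$ for some $t$ that depends only on $(C,b)$. Comparison with \eqref{eq:leak} completes the proof.
\end{pf}

We can now state the lower bound.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{as:plant} holds.
\begin{enumerate}
\item The rate of every $(n,D)$ code, and also $\Rate(D)$, is at least $\frac N2\log\frac1D$.
\item If $(C,b)$ is contradictory, then there are $\delta>0$ and $D_1>0$, depending only on $(C,b)$, such that for $D<D_1$ the rate of every $(n,D)$ code, and also $\Rate(D)$, is at least
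\[
\frac{N+\delta}2\log\frac1D-1 .
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Consider an $(n,D)$ code. Given $\Omega$ and all components of $d$ other than $\omega_j$, the messages $M_j$ and $M_{N+j}$ determine an estimate of $\omega_j$ with mean-square error at most $nD$. The Gaussian rate-distortion bound gives $H(M_j,M_{N+j}|\Omega)\ge\frac n2\log\frac1D$. Summing over $j$ proves Part 1 for codes.

For Part 2, choose $D_1\le D_0$ so that $\log Q>K$ whenever $D<D_1$. Lemma \ref{lem:ring} gives $\epsilon\ge\Lambda/K>n$. By \eqref{eq:eps},
\[
\sum_iH(M_i|\Omega)\ge\sum_iH(M_i|\Omega')\ge(N+1/K)\Lambda-n,
\]
and we take $\delta=1/K$.

Finally, consider a scheme that is feasible in \eqref{eq:RD}, and let $D'>D$. At time $k$ put $\Omega=(x_o,d^{k-1},S^k)$. This is independent of $d(k)$, and it determines $x(k)$ and all earlier signals. For large $k$ the variance of $x(k+1)$ is at most $D'$. The messages $M_i=y_{c,i}(k)$ and the estimate
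\[
\hat t=\mathbb{E}\{x(k+1)\}-a\,x(k)-u(k)
\]
then form a $(1,D')$ code for $d(k)$. Since the words are prefix-free, $R_i(k)\ge H(M_i|\Omega)$. Average over $k$ and let $D'\downarrow D$.
\end{pf}

\begin{remark}
The proof gives the entire past to all parties. Theorem \ref{thm:lower} therefore remains valid if every encoder receives, free of charge, all past measurements, messages and control inputs, and if the prefix codes depend on them.
\end{remark}

\section{An Upper Bound on $\Rate(D)$}\label{sec:upper}

This section turns matrix solutions of the linear equations in \eqref{eq:system} into zero-delay coding schemes. Each sensor uses a dithered uniform quantizer, as in \cite{sdoe,zamfed}. The decoder, however, does not recover the quantizer outputs. It recovers only one integer combination of them, in the manner of \cite{kormar,kripra}. The matrices act on the digits of a single sample, so that no delay is incurred. Linear operations on digit expansions are familiar from the deterministic approach to Gaussian networks \cite{adt}.

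Let $A_1,\dots,A_N\in\Q^{m\times m}$, not necessarily idempotent, satisfy
\begin{align}\label{eq:A}
\sum_jc_{\ell j}A_j=b_\ell I\qquad(1\le\ell\le p).
\end{align}
Put $A_{N+j}\treq I-A_j$ and $r_i\treq\rank A_i$. Then
\begin{align}\label{eq:identity}
\sum_{i=1}^{2N}(v_i^Ts)A_i=(v_0^Ts)I\qquad\text{for all }s\in\R^{N+p}.
\end{align}
Choose an integer $\kappa\ge1$ such that each $\alpha_i\treq\kappa\operatorname{trace}(A_i)/m$ is an integer, and such that $\kappa A_i=L_iB_i$ with $L_i\in\Z^{m\times r_i}$ and $B_i\in\Z^{r_i\times m}$. Taking traces in \eqref{eq:identity} gives $\sum_i\alpha_iv_i=\kappa v_0$. For an integer base $\beta$, set $\Delta\treq\beta^{-m}$ and
\[
\vartheta(X)\treq\big(X,\lfloor X/\beta\rfloor,\dots,\lfloor X/\beta^{m-1}\rfloor\big)^T,\qquad X\in\Z .
\]

\begin{lemma}\label{lem:digits}
There are integers $\beta_0,\mu\ge2$ such that the following holds for every $\beta\in\beta_0+\mu\N_0$. If the integers $X_i$ satisfy $|X_i-v_i^Ts/\Delta|\le1$ for some $s\in\R^{N+p}$, then $T\treq\sum_i\alpha_iX_i$ is determined by the data
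\begin{align}\label{eq:message}
B_i\vartheta(X_i)\bmod\beta,\qquad\lfloor X_i/\beta^m\rfloor,\qquad X_i\bmod\mu\qquad(1\le i\le2N).
\end{align}
\end{lemma}

\begin{pf}
Let $g\treq(1,\beta^{-1},\dots,\beta^{-(m-1)})^T$. Each entry of $\vartheta(X_i)-(v_i^Ts/\Delta)g$ has magnitude at most $2$, and $|T-\kappa v_0^Ts/\Delta|\le\sum_i|\alpha_i|$. By \eqref{eq:identity}, there is an integer $K_0\ge1$, independent of $\beta$ and $s$, such that
\[
\Big\|Tg-\sum_iL_iB_i\vartheta(X_i)\Big\|_\infty\le K_0,\qquad\Big|T/\beta^m-\sum_i\alpha_i\lfloor X_i/\beta^m\rfloor\Big|\le K_0 .
\]
Set $\beta_0\treq2K_0+2$ and $\mu\treq\beta_0^{m+1}$.

Suppose that $T$ and $T'$ arise from the same data, and let $W\treq T-T'$. Then $\mu$ divides $W$, and $|W/\beta^m|\le2K_0$. Moreover, there are integers $w_1,\dots,w_m$ with
\[
|W/\beta^t-\beta w_{t+1}|\le2K_0\qquad(0\le t<m).
\]
Put $w_0\treq W$. Since $\beta\ge2K_0$, we have $|W/\beta^t-w_t|\le1$ for $0\le t\le m$. The integers $f_t\treq w_t-\beta w_{t+1}$ for $t<m$, and $f_m\treq w_m$, therefore satisfy
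\[
|f_t|\le\beta_0-1,\qquad W=\sum_{t=0}^mf_t\beta^t .
\]
As $\beta\equiv\beta_0$ modulo $\mu$, the integer $\sum_tf_t\beta_0^t$ is divisible by $\mu$. Its magnitude is less than $\mu$, so it is zero. A first nonzero $f_t$ would then be divisible by $\beta_0$, which is impossible. Hence $W=0$.
\end{pf}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as:plant} and \eqref{eq:A} hold, and let $\rho\treq\frac1m\sum_{i=1}^{2N}\rank A_i$. There is a constant $K_1$ such that, for every $D\in(0,1)$, a scheme with memoryless time-invariant encoders and decoder and shared dither satisfies Assumption \ref{as:code}, makes the loop AWSS, attains $\sigma_e^2\le D$, and has sum rate at most
\begin{align}\label{eq:upper}
\frac\rho2\log\frac1D+K_1 .
\end{align}
\end{theorem}

\begin{pf}
Let $S(k)$ consist of dithers $S_i(k)$, $1\le i\le 2N$, which are independent over $i$ and $k$ and uniform on $(-\Delta/2,\Delta/2)$. Encoder $i$ computes the integer $X_i(k)$ nearest to $(y_i(k)+S_i(k))/\Delta$ and sends its three items in \eqref{eq:message}. By Lemma \ref{lem:digits}, the decoder recovers $T(k)$. It applies
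\[
u(k)=-\frac1\kappa\Big(\Delta T(k)-\sum_i\alpha_iS_i(k)\Big)=-v_0^Ts(k)-\frac1\kappa\sum_i\alpha_iq_i(k),
\]
where $q_i\treq\Delta X_i-S_i-y_i$.

Given $(x_o,d,S^{k-1})$, the errors $q_i(k)$ are independent and uniform on $(-\Delta/2,\Delta/2)$. Hence $q$ is an i.i.d.\ process independent of $(x_o,d)$. By \eqref{eq:short}, $x(k+1)=-\kappa^{-1}\sum_i\alpha_iq_i(k)$. All signals are thus stationary from time $1$ on, and
\[
\sigma_e^2=\frac{\Delta^2}{12\kappa^2}\sum_i\alpha_i^2 .
\]
Take the least $\beta\in\beta_0+\mu\N_0$ for which $\sigma_e^2\le D$. Then $m\log\beta$ exceeds $\frac12\log\frac1D$ by at most a constant.

The first and third items in \eqref{eq:message} are sent with a fixed-length code, using at most $r_i\log\beta+\log\mu+\log2$ nats. The second is sent as a sign followed by a unary word. Its expected length is bounded uniformly in $D$, because $|X_i/\beta^m|\le|y_i|+1$ and $\sigma_e^2\le1$. Summing over $i$ gives \eqref{eq:upper}.
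\end{pf}

Assumption \ref{as:plant} provides a solution of \eqref{eq:A} with $m=1$, so $\Rate(D)$ is finite for all $D$. If the $A_j$ are idempotent, then $\rho=N$ and the cut-set bound is met within a constant. For the leading term, approximate solutions are enough.

\begin{corollary}\label{cor:upper}
If Assumption \ref{as:plant} holds and $(C,b)$ is almost solvable, then \eqref{eq:A} has solutions with $\rho$ arbitrarily close to $N$, and $\Rate(D)/(\frac12\log\frac1D)\to N$ as $D\to0$.
\end{corollary}

\begin{pf}
Take $\Pi_j$ as in Definition \ref{def:system}, and let $\Sigma_\ell\treq\sum_jc_{\ell j}\Pi_j-b_\ell I$. Choose $C^+\in\Q^{N\times p}$ with $CC^+C=C$. In each matrix position, the vector of entries of $\Sigma_1,\dots,\Sigma_p$ lies in the range of $C$. Hence the matrices $A_j\treq\Pi_j-\sum_\ell C^+_{j\ell}\Sigma_\ell$ satisfy \eqref{eq:A}. We have $\rank(A_j-\Pi_j)\le p\eta m$ and $\rank\Pi_j+\rank(I-\Pi_j)=m$, so $\rho\le N+2Np\eta$. The claim follows from Theorems \ref{thm:lower} and \ref{thm:upper} on letting $D\to0$ and then $\eta\to0$.
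\end{pf}

\section{Undecidability and Its Consequences}\label{sec:undec}

It remains to express a Diophantine equation as a pair $(C,b)$ that is contradictory when the equation has a solution, and almost solvable when it has none. We do so in two steps.

\subsection{Equations that force every integer eigenvalue}

Let $F$ be a polynomial in $r\ge1$ variables with integer coefficients. Fix an order of the factors in each monomial, so that $F$ can be evaluated on noncommuting elements. We use the unknowns $K_1,\dots,K_r$, $\Gamma$, $\sigma_{jt}$ and $\tau_{jt}$. Here $0\le j\le r$, and $t$ ranges over $\{1,\dots,2^r\}$ if $j=0$ and over $\{1,2\}$ otherwise. For $\lambda\in\Z$, consider the equations
\begin{subequations}\label{eq:counter}
\begin{align}
K_i\sigma_{0t}&=0,\qquad K_i\sigma_{jt}=\sigma_{jt}(K_i+\delta_{ij})&&(1\le i,j\le r),\label{eq:counter-a}\\
\sum_t\tau_{jt}\sigma_{jt}&=1&&(0\le j\le r),\label{eq:counter-b}\\
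\Gamma\big(F(K_1,\dots,K_r)-\lambda\big)&=1.\label{eq:counter-c}
\end{align}
\end{subequations}
The first two lines force every point of $\N_0^r$ to be a joint eigenvalue of the $K_i$, while allowing the multiplicities to decay geometrically. Geometrically decaying eigenspaces have been used to encode arithmetic and computation in work on $\ell^2$-Betti numbers of lamplighter-type groups \cite{austin,grabowski}, and our construction has the same flavor.

\begin{lemma}\label{lem:counter}
\begin{enumerate}
\item If $F(\zeta)=\lambda$ for some $\zeta\in\N_0^r$, then \eqref{eq:counter} has no solution in a nonzero algebra.
\item Otherwise, for every $\eta>0$ there are rational $m\times m$ matrices, for some $m\ge1$, such that the two sides of each equation in \eqref{eq:counter} differ by a matrix of rank at most $\eta m$.
\end{enumerate}
\end{lemma}

\begin{pf}
1) Choose a list $j_1,\dots,j_k$ in which each $i\in\{1,\dots,r\}$ occurs $\zeta_i$ times. Consider any product $J=\sigma_{j_1t_1}\cdots\sigma_{j_kt_k}\sigma_{0t}$. By \eqref{eq:counter-a}, $K_iJ=\zeta_iJ$ for all $i$. Hence $(F(K_1,\dots,K_r)-\lambda)J=0$, and \eqref{eq:counter-c} gives $J=0$. On the other hand, by \eqref{eq:counter-b}, the sum of $\tau_{0t}\tau_{j_kt_k}\cdots\tau_{j_1t_1}J$ over all $t_1,\dots,t_k,t$ equals $1$. Thus $1=0$.

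2) For an integer $k\ge1$, let $\mathcal V$ be the direct sum of rational vector spaces $\mathcal V_\zeta$, $\zeta\in\{0,\dots,k\}^r$, with
\[
\dim\mathcal V_\zeta=\prod_{i=1}^r2^{k-\zeta_i},\qquad m\treq\dim\mathcal V=(2^{k+1}-1)^r .
\]
On $\mathcal V_\zeta$, let $K_i$ act as $\zeta_i$ and $\Gamma$ as $1/(F(\zeta)-\lambda)$.

Since $m\le2^r\dim\mathcal V_0$, there is an injective linear map from $\mathcal V$ into the sum of $2^r$ copies of $\mathcal V_0$. Let the $\sigma_{0t}$ be its components, and the $\tau_{0t}$ those of a left inverse. For $j\ge1$ and each $\zeta$ with $\zeta_j<k$, let $\zeta'$ be $\zeta$ with its $j$th entry increased by one. Choose an isomorphism $\mathcal V_\zeta\to\mathcal V_{\zeta'}\oplus\mathcal V_{\zeta'}$. Its components define $\sigma_{j1},\sigma_{j2}$ on $\mathcal V_\zeta$, and those of its inverse define $\tau_{j1},\tau_{j2}$ on $\mathcal V_{\zeta'}$. All maps are zero on the summands where they have not been specified.

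Every equation then holds exactly, except that \eqref{eq:counter-b} with $j\ge1$ fails on the summands with $\zeta_j=k$. These have total dimension $m/(2^{k+1}-1)$, which is at most $\eta m$ for large $k$.
\end{pf}

\subsection{Reduction to linear equations in idempotents}

The next step expresses products through $3\times3$ block matrices. This is a classical coordinatization device, going back to von Staudt and von Neumann; related encodings are used in \cite{kuhyas}. The appearance of the opposite algebra in the proof is the phenomenon described in \cite{jacric}.

\begin{lemma}\label{lem:idem}
From $F$ one can construct $N$, $p$, $b\in\Z^p$ and matrices $C_\lambda\in\Z^{p\times N}$, $\lambda\in\Z$, with the following properties. Two entries of $C_\lambda$ are affine in $\lambda$, and the others are constant. No column of $C_\lambda$ is zero, and $b$ lies in its range. The pair $(C_\lambda,b)$ is contradictory if $\lambda\in F(\N_0^r)$, and almost solvable otherwise.
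\end{lemma}

\begin{pf}
\emph{Normal form.} Introduce a variable $z_0$ for the unit, and a variable for each letter and each initial segment of a monomial in \eqref{eq:counter}. Then \eqref{eq:counter} becomes a finite list of equations of two kinds. There are product equations $zz'=z''$, among which we include $z_0z=z$ and $zz_0=z$ for every variable $z$. There are also homogeneous linear equations with integer coefficients, in which $\lambda$ occurs only once, in a coefficient of $\Gamma$. The matrices of Lemma \ref{lem:counter} give values that satisfy the product equations exactly and the linear ones up to rank $\eta m$.

\emph{Construction.} All unknowns introduced from now on are idempotent unknowns as in \eqref{eq:system}. To \emph{declare} an affine expression means to add a new unknown, together with the equation that equates it to the expression.

Start with unknowns $E_1,E_2,E_3$ and the equation $E_1+E_2+E_3=1$. To create a \emph{symbol $X$ of type $ij$}, add an unknown $\pi$, let $X$ abbreviate $\pi-E_i$, and declare $E_i-X$, $E_j+X$ and $E_j-X$. For each variable $z$, create symbols $z^{12},z^{23},z^{13}$ of the indicated types. Create two further symbols, $X_1$ of type $12$ and $X_2$ of type $23$, and abbreviate
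\[
T_1\treq z_0^{12}+X_1,\quad T_2\treq z_0^{23}+X_2,\quad P_1\treq\tfrac12(E_1+E_2+T_1),\quad P_2\treq\tfrac12(E_2+E_3+T_2).
\]
Declare $P_1$, $P_2$, and
\begin{align}
&P_1+z^{13}+z^{23}\quad\text{and}\quad P_2+z^{12}+z^{13}&&\text{for each variable }z,\label{eq:transfer}\\
&E_2+z^{12}+(z')^{23}+(z'')^{13}&&\text{for each equation }zz'=z''.\label{eq:product}
\end{align}
Finally, impose each linear equation of the normal form on the symbols $z^{13}$. Multiplying all equations by $2$ gives $(C_\lambda,b)$.

Since $\Gamma^{13}$ is a difference of two unknowns, $\lambda$ enters exactly two entries. Every unknown has a nonzero coefficient in some equation that does not involve $\lambda$. A rational solution of the linear equations is obtained by setting each $E_i$ to $1/3$, each symbol to $0$, and each remaining unknown to the value of its declared expression. Hence $b$ lies in the range of $C_\lambda$.

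\emph{The case $\lambda\notin F(\N_0^r)$.} Let $e_{ij}$ be the $3\times3$ matrix units. With the matrices of Lemma \ref{lem:counter}, put
\[
E_i=e_{ii}\otimes I,\qquad z^{ij}=e_{ij}\otimes z,\qquad X_1=e_{21}\otimes I,\qquad X_2=e_{32}\otimes I .
\]
Direct multiplication shows that all unknowns receive idempotent values. Only the equations imposed last can fail, and they fail by rank at most $\eta m$. Thus $(C_\lambda,b)$ is almost solvable.

\emph{The case $\lambda\in F(\N_0^r)$.} Consider a solution in an algebra $\mathcal B$. For $i\ne j$ the element $E_i+E_j$ is idempotent, so $E_iE_j+E_jE_i=0$. Multiplying by $E_i$ on the left and on the right gives $E_iE_j=E_jE_i$, so both vanish. Every element $X$ of $\mathcal B$ thus splits into blocks $E_kXE_l$.

If $X$ is a symbol of type $ij$, then $E_i\pm X$ and $E_j\pm X$ are idempotent. This gives
\[
X^2=0,\qquad E_iX+XE_i=X=E_jX+XE_j .
\]
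Hence only the blocks $(i,j)$ and $(j,i)$ of $X$ can be nonzero. Idempotence of $P_1$ and $P_2$ now gives $T_1^2=E_1+E_2$ and $T_2^2=E_2+E_3$. The blocks of $T_1$ and $T_2$ therefore generate a full system of matrix units. We may thus identify $\mathcal B$ with the algebra of $3\times3$ matrices over $\mathcal B_0\treq E_1\mathcal BE_1$, in such a way that $T_1=e_{12}+e_{21}$ and $T_2=e_{23}+e_{32}$.

Let $X$ now be one of the three expressions in \eqref{eq:transfer} and \eqref{eq:product}. The $(1,3)$ entry of the equation $X=X^2$ reads, respectively,
\[
X_{13}=\tfrac12(X_{13}+X_{23}),\qquad X_{13}=\tfrac12(X_{12}+X_{13}),\qquad X_{13}=X_{12}X_{23}.
\]
The first two show that the $(i,j)$ entry of $z^{ij}$ is the same for $ij=12,23,13$. Call it $z^+$. The third shows that the elements $z^+$ satisfy the product equations. They satisfy the linear equations by construction. They therefore solve \eqref{eq:counter} in the algebra $z_0^+\mathcal B_0z_0^+$, whose unit is $z_0^+$. By Lemma \ref{lem:counter}, $z_0^+=0$.

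In the same way, the $(3,1)$ entries show that the $(j,i)$ entries of the $z^{ij}$ have a common value $z^-$, and that these values solve the normal form in the opposite algebra of $\mathcal B_0$. Hence $z_0^-=0$ as well. It follows that $z_0^{12}=0$, and so $E_1+E_2=T_1^2=X_1^2=0$. Thus $E_1=0$, which gives $\mathcal B_0=0$ and $\mathcal B=0$.
\end{pf}

\subsection{The main result}

Let $\Rate_\lambda(D)$ denote \eqref{eq:RD} for the plant \eqref{eq:plant} with $(C,b)=(C_\lambda,b)$, where $d$ and $x_o$ are as in Assumption \ref{as:plant}.

\begin{theorem}\label{thm:main}
Let $F$ be an integer polynomial in $r$ variables, let $N$ and $(C_\lambda,b)$ be as in Lemma \ref{lem:idem}, and fix any $a\in\R$. For every integer $\lambda$, $\Rate_\lambda(D)$ is finite on $(0,1)$, and
\begin{align*}
\lim_{D\to0}\frac{\Rate_\lambda(D)}{\frac12\log\frac1D}&=N&&\text{if $F(\zeta)=\lambda$ has no solution in $\N_0^r$,}\\
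\liminf_{D\to0}\frac{\Rate_\lambda(D)}{\frac12\log\frac1D}&>N&&\text{if it has a solution.}
\end{align*}
\end{theorem}

\begin{pf}
Combine Lemma \ref{lem:idem} with Theorem \ref{thm:upper}, Corollary \ref{cor:upper} and Theorem \ref{thm:lower}.
\end{pf}

To draw consequences we use two known theorems. The first, due to Davis, Putnam, Robinson and Matiyasevich, states that every recursively enumerable set of positive integers is the set of positive values taken on $\N_0^r$ by some integer polynomial \cite{matiyasevich}. The second, due to Wilkie \cite{wilkie}, implies that every subset of $\R$ that is first-order definable in $(\R,+,\cdot,<,\exp)$, with real constants allowed, is a finite union of points and intervals.

Call a real function of several real variables \emph{finitely specified} if its graph is definable in this structure. This class contains every function built from arithmetic operations, exponentials and logarithms. It is closed under infima and suprema over a fixed finite number of real variables, subject to constraints of the same kind. In particular, it contains the optimal values of semidefinite and log-determinant programs of fixed size with such data, like those of \cite{tem}, and of SNR minimization problems over filters of bounded order.

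\begin{corollary}\label{cor:main}
There is one family $(C_\lambda,b)$ as above, with a fixed number $2N$ of scalar sensors, such that the following hold for every $a\in\R$.
\begin{enumerate}
\item No algorithm decides, given a positive integer $\lambda$, whether $\Rate_\lambda(D)/(\frac12\log\frac1D)\to N$ as $D\to0$.
\item No finitely specified function $\Upsilon(\lambda,D)$ satisfies $\Rate_\lambda(D)=\Upsilon(\lambda,D)+o(\log\frac1D)$, as $D\to0$, for every positive integer $\lambda$. In particular, none is within a constant of $\Rate_\lambda(D)$, even if the constant may depend on $\lambda$.
\end{enumerate}
\end{corollary}

\begin{pf}
Choose $F$ whose set of positive values is not recursive. Part 1 then follows from Theorem \ref{thm:main}. Suppose that $\Upsilon$ is as in Part 2. The set of real $\lambda$ for which $\Upsilon(\lambda,D)/(\frac12\log\frac1D)\to N$ is definable. It therefore contains either finitely many positive integers or all but finitely many. This would make the problem in Part 1 decidable.
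\end{pf}

The obstruction does not come from feedback or from the zero-delay constraint. Consider the classical problem in which $2N$ encoders observe the memoryless Gaussian sources $v_i^Td(k)$ and use fixed-rate block codes of any length. A single decoder must reproduce $v_0^Td(k)$ with mean-square error at most $D$.

\begin{corollary}\label{cor:shannon}
Theorem \ref{thm:main} and Corollary \ref{cor:main} remain true when $\Rate_\lambda(D)$ is replaced by the minimal sum rate of this source coding problem.
\end{corollary}

\begin{pf}
Theorem \ref{thm:lower} holds for every block length, with constants independent of it. For the upper bound, apply the scheme of Theorem \ref{thm:upper} to each sample with the dither set to zero. The error is then at most $\Delta\sum_i|\alpha_i|/(2\kappa)$, and making this at most $\sqrt{D/2}$ changes only the constant in \eqref{eq:upper}. Each encoder packs $n$ consecutive words into a fixed-length block whose length per sample exceeds the mean word length by one bit, and signals any overflow. On overflow the decoder outputs zero. By the law of large numbers and the Cauchy--Schwarz inequality, the extra distortion vanishes as $n\to\infty$.
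\end{pf}

\begin{remark}\label{rem:noise}
The measurement noise in our plants has a singular covariance matrix. Excluding such plants does not restore a characterization with a uniform gap. Take $a=0$ and add independent white Gaussian noise of variance $\varsigma^2\in(0,1)$ to each sensor. Let $\Rate_{\lambda,\varsigma}(D)$ be the resulting minimal rate, defined for $D$ above the unconstrained optimum. That optimum is a rational function of $(\lambda,\varsigma)$ and tends to $0$ with $\varsigma$.

The lower bounds still hold, since the added noise can be included in $\Omega$. For the upper bound, use the scheme of Theorem \ref{thm:upper} designed for $D/2$, with $u=0$ whenever the received data could not have arisen without the added noise. As $\varsigma\to0$, the integers $X_i$ almost surely settle at their noiseless values, while $|u|$ is bounded by a constant times $1+\sum_i|y_i|$. By dominated convergence, the scheme attains $D$ for small $\varsigma$, with a rate of the form \eqref{eq:upper}. Thus $\inf_\varsigma\Rate_{\lambda,\varsigma}(D)$ also satisfies Theorem \ref{thm:main}. Taking infima over $\varsigma$ in the proof of Corollary \ref{cor:main} shows that no finitely specified function of $(\lambda,\varsigma,D)$ approximates $\Rate_{\lambda,\varsigma}(D)$ within a gap that depends only on $\lambda$.
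\end{remark}

\section{An Example}\label{sec:example}

The plants of Corollary \ref{cor:main} have many sensors, but noncommuting solutions of \eqref{eq:system} already matter with six. Take $N=3$, $p=1$, $C=[\,2\ \ 2\ \ 2\,]$ and $b=3$. The equation $2(\pi_1+\pi_2+\pi_3)=3$ has no solution in $\{0,1\}$, so no three sensor outputs determine $v_0^Ts$. It is solved, however, by the idempotent matrices
\[
A_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
A_2=\frac14\begin{bmatrix}1&3\\1&3\end{bmatrix},\qquad
A_3=\frac14\begin{bmatrix}1&-3\\-1&3\end{bmatrix}.
\]
Theorems \ref{thm:lower} and \ref{thm:upper} give
\begin{align}\label{eq:ex}
\Rate(D)=\frac32\log\frac1D+O(1).
\end{align}
Each sensor cuts its quantized sample into two long digits and sends one integer combination of them, plus a bounded expected number of further bits.

Compare this with the direct multichannel analogue of the SNR problem in \cite{sdoe}. Replace each digital link by an additive white Gaussian noise channel with feedback, with independent noises and SNR $\gamma_i$, and let the encoders and the decoder be arbitrary proper LTI filters. Let $\chi_i$ be the squared instantaneous gain from $y_i$ to the input of channel $i$, divided by the noise variance of that channel. Conditioning on the past shows that
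\[
\gamma_i\ge\chi_i\|v_i\|^2\ge\chi_i,\qquad\sigma_e^2\ge v_0^TJ^{-1}v_0,\qquad J\treq I+\sum_i\chi_iv_iv_i^T .
\]
For each set of at most three sensors, fix a vector $w$ that is orthogonal to their $v_i$ and has $v_0^Tw=1$. Suppose that $\sigma_e^2\le D$ and that $\chi_i<c/D$ for all $i$ outside this set. The Cauchy--Schwarz inequality gives
\[
1\le(v_0^TJ^{-1}v_0)(w^TJw)\le D\|w\|^2+c\sum_i(v_i^Tw)^2,
\]
which is false when $c$ and $D$ are small. Hence at least four of the $\chi_i$ are at least $c/D$, and
\[
\sum_i\frac12\log(1+\gamma_i)\ge2\log\frac1D-O(1).
\]
For one channel, the SNR expression is a lower bound on $\Rate(D)$. Here, by \eqref{eq:ex}, it exceeds $\Rate(D)$ by an unbounded amount, whatever the order of the filters.

\section{Conclusions}\label{sec:conc}

We have examined the tradeoff between sum rate and quadratic performance when sensors encode separately. For a class of first-order Gaussian plants, the slope of the cut-set bound is attained if an associated system of equations in idempotents is almost solvable, and is not attained if that system is contradictory. These two cases suffice to express Hilbert's tenth problem with a fixed number of scalar sensors and one integer parameter. The constant-gap characterization known for one channel therefore has no finitely specified extension to general multichannel architectures, and the same is true for Gaussian distributed compression of a linear function.

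Our results concern the behavior of $\Rate(D)$ as $D\to0$. They do not exclude approximating $\Rate(D)$ at one given $D$ by exhaustive search, nor do they exclude formulas for a few sensors or for restricted noise structures. We have made no attempt to minimize the number of sensors. The least number for which undecidability occurs is not determined here, and neither is the corresponding question for several actuators with separate decoders.

\appendices
\section{Auxiliary Information-Theoretic Results}

We use the chain rule, submodularity and data processing freely, together with the following standard fact \cite{covtho}.

\emph{Property 1:} If $X\in\Z^n$ and $\mathbb{E}\|X\|^2\le n\sigma^2$, then $H(X)\le\frac n2\log\big(2\pi e(\sigma^2+\frac1{12})\big)$.

In the two lemmas below, $G$ is a finite abelian group. The first is the entropic Balog--Szemer\'edi--Gowers lemma of Tao \cite{tao}. We follow the proof in \cite{ggmt}, allowing a slightly more general conditioning.

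\begin{lemma}\label{lem:bsg}
Let $A,B$ be $G$-valued, and let $\Theta$ be a discrete random variable that determines $A+B$. If $(\tilde A,\tilde B)$ is a conditionally independent copy of $(A,B)$ given $\Theta$, then
\[
H(A+\tilde A\,|\,\Theta)\le H(\Theta)+2I(A;B).
\]
\end{lemma}

\begin{pf}
Let $W\treq A-\tilde B=\tilde A-B$. By submodularity,
\[
H(W)+H(W,A,B)\le H(W,A)+H(W,B)=H(A,\tilde B)+H(\tilde A,B)\le2H(A)+2H(B).
\]
Also, $H(W,A,B)=H(A,B,\tilde A,\tilde B)\ge2H(A,B)-H(\Theta)$. Hence $H(W)\le H(\Theta)+2I(A;B)$. Finally, $A+\tilde A=W+(A+B)$, and $A+B$ is a function of $\Theta$.
\end{pf}

For $G$-valued $X$ and $Y$, define
\[
\|X\|_Y\treq H(X+Y^\circ)-H(Y)=I(X;X+Y^\circ),
\]
where $Y^\circ$ has the law of $Y$ and is independent of $X$. This quantity depends only on the two marginal laws, and it lies between $0$ and $H(X)$. Part 1 of the next lemma is a form of Ruzsa's triangle inequality \cite{ruzsa,tao}.

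\begin{lemma}\label{lem:ruzsa}
For arbitrary pairs $(X,X')$ and $(Y,Y')$ of $G$-valued random variables:
\begin{enumerate}
\item $\|X-X'\|_Y\le\|X\|_Y+\|X'\|_Y+\|Y\|_Y$.
\item $H(X)\le\|X\|_Y+\|X\|_{Y'}+\|Y\|_Y+\|Y'\|_{Y'}+H(Y)+H(Y')-H(Y-Y')$.
\end{enumerate}
\end{lemma}

\begin{pf}
1) Let $A$ and $A'$ be independent copies of $Y$, independent of $(X,X')$. Then
\[
H(X+A+A')+H(X'+A')\ge H(X-X'+A,\ X'+A')\ge H(X-X'+A)+H(A').
\]
By data processing, $H(X+A+A')\le\|X\|_Y+H(A+A')$. Combining the two inequalities gives the claim.

2) Let $A$ and $B$ have the laws of $Y$ and $Y'$, and be independent of each other and of everything else. For any pair $(W,W')$ independent of $(A,B)$, subadditivity gives
\begin{align}\label{eq:two}
I(W,W';\,W+A,\,W'+B)\le\|W\|_Y+\|W'\|_{Y'} .
\end{align}
With $(W,W')=(Y,Y')$, data processing yields
\[
H(Y-Y')-H(A-B)\le H(Y-Y'+A-B)-H(A-B)\le\|Y\|_Y+\|Y'\|_{Y'} .
\]
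With $(W,W')=(X,X)$, inequality \eqref{eq:two} yields $H(X)\le\|X\|_Y+\|X\|_{Y'}+H(X|X+A,X+B)$. The last term is at most $H(A|A-B)=H(Y)+H(Y')-H(A-B)$, and the claim follows.
\end{pf}

\begin{thebibliography}{99}

\bibitem{naieva} G.~Nair and R.~Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.

\bibitem{matsav} A.~Matveev and A.~Savkin, ``Multirate stabilization of linear multiple sensor systems via limited capacity communication channels,'' \emph{SIAM J. Control Optim.}, vol.~44, 2005.

\bibitem{tasami} S.~Tatikonda, A.~Sahai, and S.~Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{sdoe} E.~I. Silva, M.~S. Derpich, J.~{\O}stergaard, and M.~A. Encina, ``A characterization of the minimal average data rate that guarantees a given closed-loop performance level,'' arXiv:1407.0118, 2014.

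\bibitem{tem} T.~Tanaka, P.~Mohajerin Esfahani, and S.~Mitter, ``LQG control with minimum directed information: Semidefinite programming approach,'' arXiv:1510.04214, 2015.

\bibitem{tjoss} T.~Tanaka, K.~H. Johansson, T.~Oechtering, H.~Sandberg, and M.~Skoglund, ``Rate of prefix-free codes in LQG control systems,'' arXiv:1604.01227, 2016.

\bibitem{koshas} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' arXiv:1612.02126, 2016.

\bibitem{ack} E.~U. Atay, V.~Chandrasekaran, and V.~Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.

\bibitem{ceo} V.~Kostina and B.~Hassibi, ``The CEO problem with inter-block memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{ltk} S.~Li, T.~Tanaka, and H.~Kim, ``Rate lower bounds for multi-sensor networked control and their application to decoder side information,'' arXiv:2607.04172, 2026.

\bibitem{wtv} A.~B. Wagner, S.~Tavildar, and P.~Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' arXiv:cs/0510095, 2005.

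\bibitem{tvw} S.~Tavildar, P.~Viswanath, and A.~B. Wagner, ``The Gaussian many-help-one distributed source coding problem,'' arXiv:0805.1857, 2008.

\bibitem{kormar} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{kripra} D.~Krithivasan and S.~S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' arXiv:0707.3461, 2007.

\bibitem{wagner} A.~B. Wagner, ``On distributed compression of linear functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{kuhyas} L.~K\"uhne and G.~Yashfe, ``On entropic and almost multilinear representability of matroids,'' preprint, 2022.

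\bibitem{yashfe} G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.

\bibitem{bag} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918.

\bibitem{gaussnet} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{etkord} R.~Etkin and E.~Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{zamfed} R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

\bibitem{adt} A.~S. Avestimehr, S.~Diggavi, and D.~Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{austin} T.~Austin, ``Rational group ring elements with kernels having irrational dimension,'' \emph{Proc. London Math. Soc.}, vol.~107, 2013.

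\bibitem{grabowski} {\L}.~Grabowski, ``Vanishing of $\ell^2$-cohomology as a computational problem,'' \emph{Bull. London Math. Soc.}, vol.~47, 2015.

\bibitem{jacric} N.~Jacobson and C.~E. Rickart, ``Jordan homomorphisms of rings,'' \emph{Trans. Amer. Math. Soc.}, vol.~69, 1950.

\bibitem{matiyasevich} Yu.~Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{wilkie} A.~J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.

\bibitem{covtho} T.~Cover and J.~Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, 2010.

\bibitem{ggmt} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, 2025.

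\bibitem{ruzsa} I.~Z. Ruzsa, ``Sumsets and entropy,'' \emph{Random Structures Algorithms}, vol.~34, 2009.

\end{thebibliography}

\end{document}
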